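# Locally Private Matrix Factorization from One Bit per User, Sent Once

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recommender that works under local differential privacy (LDP) wants item profiles close to those of non-private gradient descent. For $n$ users, $m$ items, $d$ latent factors and $k$ iterations, Shin, Kim, Shin and Xiao give an entrywise error of $O(k\sqrt{md\log(md/\beta)}/(\epsilon\sqrt n))$ with probability $1-\beta$, using $k$ rounds of communication. We show that one bit per user, sent before training, suffices to simulate all $k$ iterations. We assume $\epsilon\le1$, shared randomness, public initial profiles, small steps, and non-private profiles that stay in the unit ball. For their iteration, every item profile is then recovered with Euclidean error $O(\Gamma\sqrt{s\log(4m/\beta)}/(\epsilon\sqrt n))$. Here $s\le m$ bounds the number of ratings per user, and $\Gamma$ is the sum of the learning rates, which is $O(\log k)$ for their schedule. With enough users and weak regularization, this rate is optimal up to a constant, even among fully interactive protocols. For small initial item profiles and weak regularization, the same bit also handles faster user updates. The cost is a factor exponential in a coupling parameter, and we prove that exponential dependence on this parameter is unavoidable.

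**Index Terms**—Local differential privacy, Matrix factorization, Recommender system, Non-interactive protocol, Lower bound.

## 1 Introduction

The items that a person has rated can be as revealing as the ratings. Per-user LDP hides both from the recommender. Shin et al. [1] combined this requirement with matrix factorization. In their system, each user keeps her profile on her device and sends one randomized gradient entry per iteration. Their Theorem 2 compares the private item matrix $V^*$ with the non-private matrix $V^k$. For square-summable learning rates and gradient entries in $[-1,1]$, it states that with probability $1-\beta$,

$$\|V^*-V^k\|_{\max}=O\left(\frac{k\sqrt{md\log(md/\beta)}}{\epsilon\sqrt n}\right).$$

Known tools improve parts of this bound. Better mean estimators [3], [4] exploit the sparsity or the norm of a gradient, and users can be divided among the iterations. Three difficulties remain. First, perturbing a $d$-dimensional gradient costs a factor $\sqrt d$ in the Euclidean error of a profile. Second, a gradient depends on the current item profiles, so every iteration needs a new round. Third, errors feed back: noisy item profiles change the user profiles, which change later gradients. The proof in [1] omits this effect, because it treats each noisy gradient as unbiased for the gradient of the non-private run.

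Our goal is to remove all three difficulties. Let $s$ bound the number of ratings per user, let $\Gamma$ be the sum of the learning rates, and put

$$\sigma=\frac{\sqrt{s\ln(4m/\beta)}}{\epsilon\sqrt n}.$$

Our accuracy results assume $\epsilon\le1$, public initial profiles, small steps and a bounded non-private run (Section 2.1). They need no sampling model, incoherence or convexity. The contributions are as follows.

- **We remove interaction.** Each user sends one bit, computed from her record and a public seed. The bit does not depend on the rank, the learning rates or the initial profiles. From it, the server obtains an unbiased estimate of her gradient at any iteration, including the effect of all her earlier profile updates.
- **We reduce the error.** For the iteration of [1], every item profile has Euclidean error $O(\Gamma\sigma)$, with feedback included (Theorem 3). Thus $k$ becomes $\Gamma$, the factor $\sqrt{md}$ becomes $\sqrt s$, and the norm is stronger. Square-summable rates give $\Gamma=O(\sqrt k)$, and the schedule $O(1/t)$ of [1] gives $\Gamma=O(\log k)$. With faster user updates, small initial item profiles and weak regularization, the error is $O(\Gamma\sigma e^{30\theta})$, where $\theta$ measures the coupling of users and items.
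- **We prove lower bounds for fully interactive protocols.** With enough users and weak regularization, error $\Omega(\Gamma\sigma)$ is unavoidable (Theorem 4). With enough users and no regularization, so is error $\Omega(\Gamma e^{\theta/10}/(\epsilon\sqrt n))$ (Theorem 5).

Corollary 2 of [1] claims a smaller dependence on $m$ through random projection. We show in Section 4.3 that it does not hold as stated.

Section 2 fixes the model and Section 3 describes the system. Section 4 gives the algorithms and their analysis, and Section 5 gives the lower bounds. Section 6 discusses related work and Section 7 concludes.

## 2 Preliminaries

### 2.1 Matrix Factorization

The record of user $i$ consists of item indicators $y_i\in\{0,1\}^m$, with at most $s$ ones, and ratings $r_i\in[-1,1]^m$, with $r_{ij}=0$ when $y_{ij}=0$. Here $1\le s\le m$, and $s=m$ imposes no restriction. For $u,v\in\mathbb R^d$, define

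$$e_{ij}(u,v)=r_{ij}-y_{ij}u^Tv,\qquad g_{ij}(u,v)=e_{ij}(u,v)\,u.$$

Non-private gradient descent computes, for $t=1,\dots,k$,

$$u_i^t=a_tu_i^{t-1}+\eta\gamma_t\sum_j e_{ij}(u_i^{t-1},v_j^{t-1})\,v_j^{t-1},\tag{1}$$

$$v_j^t=b_tv_j^{t-1}+\frac{\gamma_t}{n}\sum_i g_{ij}(u_i^{t-1},v_j^{t-1}).\tag{2}$$

Here $\gamma_t,\eta>0$, $a_t=1-\lambda_u\gamma_t$ and $b_t=1-\lambda_v\gamma_t$, with $\lambda_u,\lambda_v\ge0$. The profiles are the rows of $U^t$ and $V^t$. The iteration of [1] is the case $\eta=1/n$, with our $\gamma_t$ equal to twice theirs. User profiles move slowly at that value, so we also allow larger $\eta$.

We assume the following throughout.

- **(A1)** $U^0$ and $V^0$ are public and do not depend on the records.
- **(A2)** $\gamma_t\max\{1,s\eta,\lambda_u,\lambda_v\}\le1/4$ for all $t$.
- **(A3)** The dataset is *bounded*: $\|u_i^t\|\le1$ and $\|v_j^t\|\le1$ for all $i$, $j$ and $0\le t\le k$.

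Assumption (A3) takes the place of the bounded-gradient assumption of [1]. It concerns only the non-private run, and privacy does not depend on it.

TABLE 1. Notations

| Notation | Meaning |
|---|---|
| $\Gamma_t$, $\Gamma$ | $\gamma_1+\dots+\gamma_t$, and $\Gamma_k$ |
| $\theta$ | coupling parameter $\Gamma\sqrt{s\eta}$ |
| $L$ | $\ln(4m/\beta)$, where $0<\beta<1$ |
| $\sigma$ | $\sqrt{sL}/(\epsilon\sqrt n)$ |
| $\lVert A\rVert_{\max}$ | largest absolute entry of $A$ |
| $\lVert A\rVert_{2,\infty}$ | largest Euclidean norm of a row, at least $\lVert A\rVert_{\max}$ |
| $\mathrm{clip}_R$ | projection onto the Euclidean ball of radius $R$ about $0$ |

### 2.2 Differential Privacy

In a protocol, the server and the users exchange finitely many bit strings. A user's messages may depend on her record, her private coins, the public coins and all earlier messages. The server's coins count as public. The output is a function of the transcript, which includes the public coins.

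***Definition 1.*** A protocol satisfies $\epsilon$-LDP if, for every value of the public coins, replacing the whole record of one user changes the probability of each transcript by a factor of at most $e^\epsilon$.

This definition allows full interaction, in which a user may speak many times. We take $0<\epsilon\le1$ and write $c_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)\le3/\epsilon$.

## 3 System Overview

The server is untrusted. Our system meets two requirements.

(i) *One report protects a whole record.* Each user shares a data-independent random seed with the server and sends one bit.

(ii) *Training needs no further contact.* The server simulates both (1) and (2) from the stored bits and publishes $V^*$. Users then make recommendations locally. For any user profile in the unit ball, replacing $V^k$ by $V^*$ changes each predicted rating by at most $\|V^*-V^k\|_{2,\infty}$.

The reports depend only on the records, the seeds and $(m,s,\epsilon)$. The server can therefore try other ranks, schedules and initial profiles at no privacy cost. For $N$ configurations fixed in advance, our upper bounds hold simultaneously with $\beta/N$ in place of $\beta$.

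TABLE 2. Comparison for $\eta=1/n$, under the hypotheses of each result

| | Error times $\epsilon\sqrt n$ | Norm | Rounds | Bits per user |
|---|---|---|---|---|
| [1, Theorem 2] | $O(k\sqrt{md\log(md/\beta)})$ | entry | $k$ | $k$ |
| Theorem 3(i) | $O(\Gamma\sqrt{sL})$ | row | 1 | 1 |
| Theorem 4 | $\Omega(\Gamma\sqrt{sL})$ | entry | any | any |

## 4 Differentially Private Matrix Factorization

### 4.1 One Bit for Protecting Items and Ratings

The user multiplies a random number of hyperplane signs [6] and applies randomized response [5] to the product. The random degree and the product structure are borrowed from the random Maclaurin features of Kar and Karnick [7].

**Algorithm 1** One-Bit Report

**input:** Record $(y,r)$. A public seed, independent across users, consisting of an integer $p\ge0$ drawn with probability $2^{-p-1}$ and independent standard Gaussian vectors $\omega_0,\dots,\omega_p\in\mathbb R^{2m+1}$.

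1. Set $x=\big(y,\ r,\ \sqrt{\max\{0,\,2s-\|y\|^2-\|r\|^2\}}\big)$.
2. Compute $\chi=\prod_{l=0}^p\operatorname{sign}(\omega_l^Tx)$, with $\operatorname{sign}(0)=1$.
3. Send $\chi^*=\chi$ with probability $e^\epsilon/(e^\epsilon+1)$, and $\chi^*=-\chi$ otherwise.

***Theorem 1.*** Algorithm 1, followed by any computation of the server, satisfies $\epsilon$-LDP.

*Proof.* For every seed and record, each output has probability between $1/(e^\epsilon+1)$ and $e^\epsilon/(e^\epsilon+1)$. The user sends nothing else. ∎

This bit gives an unbiased estimate of every polynomial in the record. For a multilinear map $G$ with values in $\mathbb R^d$, let $|G|^2$ be the mean of $\|G\|^2$ at independent standard Gaussian arguments.

***Lemma 1.*** For each $p\ge0$, let $G_p$ be multilinear in $p+1$ vectors of $\mathbb R^{2m+1}$, with only finitely many $G_p$ nonzero. Using the seed and the bit of a user, set

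$$\hat G=c_\epsilon\,\chi^*\,2^{p+1}(\pi s)^{(p+1)/2}\,G_p(\omega_0,\dots,\omega_p).$$

Then $\mathbb E\hat G=\sum_pG_p(x,\dots,x)$ and $\mathbb E\|\hat G\|^2=c_\epsilon^2\sum_p(2\pi s)^{p+1}|G_p|^2$.

*Proof.* Given the seed, $c_\epsilon\chi^*$ has mean $\chi$. Since $\|x\|^2=2s$, rotation invariance gives $\mathbb E[\operatorname{sign}(\omega_l^Tx)\,\omega_l]=x/\sqrt{\pi s}$. Move each sign into the corresponding argument of $G_p$, use independence, and average over $p$. This proves the first identity. The second follows from $(\chi^*)^2=1$. ∎

### 4.2 Gradient Descent on the Stored Bits

Fix a radius $B\ge0$ and let

$$\mathcal K=\{W\in\mathbb R^{m\times d}:\|W\|_{2,\infty}\le1,\ \|W\|_F\le B\}.$$

For $W^0,W^1,\ldots\in\mathcal K$ with rows $w_j^t$, define $\tilde u_i^0=u_i^0$ and

$$\tilde u_i^t=a_t\tilde u_i^{t-1}+\eta\gamma_t\sum_je_{ij}(\tilde u_i^{t-1},w_j^{t-1})\,w_j^{t-1}.\tag{3}$$

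This is the profile that user $i$ would hold had she been sent these matrices. Nobody computes it. It is a polynomial of degree up to $t$ in her record. Its coefficients decay factorially, so the degree does not enter our variance bound.

***Lemma 2.*** Fix $W^0,\dots,W^{t-1}\in\mathcal K$, an item $j$, and $v$ with $\|v\|\le2$. From the seed and the bit of user $i$, the server can compute a vector $\hat g$ with

$$\mathbb E\hat g=g_{ij}(\tilde u_i^t,v),\qquad \mathbb E\|\hat g\|^2\le K^2,\qquad K:=16c_\epsilon\sqrt s\,\exp(6\sqrt s\,\eta B\Gamma).$$

*Proof.* Write $y_j(\omega)$ and $r_j(\omega)$ for coordinates $j$ and $m+j$ of $\omega$. Put $F_0^t=a_1\cdots a_tu_i^0$. For $p\ge1$, put $F_p^0=0$ and

$$\begin{aligned}F_p^t(\omega_1,\dots,\omega_p)={}&a_tF_p^{t-1}(\omega_1,\dots,\omega_p)\\&+\eta\gamma_t\sum_{j'}\Big\{\mathbf 1_{p=1}\,r_{j'}(\omega_p)-y_{j'}(\omega_p)\,F_{p-1}^{t-1}(\omega_1,\dots,\omega_{p-1})^Tw_{j'}^{t-1}\Big\}w_{j'}^{t-1}.\end{aligned}\tag{4}$$

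These maps are multilinear, do not involve the record, and vanish for $p>t$. Summing over $p$ with all arguments equal to $x$ reproduces (3). Hence $\tilde u_i^t=\sum_pF_p^t(x,\dots,x)$.

The coordinates of $\omega_p$ are centered and independent of one another and of the other arguments. Since $W^{t-1}\in\mathcal K$, the sum in (4) therefore has second moment at most $B^2(\mathbf 1_{p=1}+|F_{p-1}^{t-1}|^2)$. Thus

$$|F_p^t|\le|F_p^{t-1}|+\eta\gamma_tB\big(\mathbf 1_{p=1}+|F_{p-1}^{t-1}|^2\big)^{1/2}.$$

We have $|F_0^t|\le1$ and $\sum_{\tau\le t}\gamma_\tau\Gamma_{\tau-1}^{p-1}\le\Gamma_t^p/p$. Induction on $p$ gives $|F_p^t|\le\sqrt2\,(\eta B\Gamma_t)^p/p!$.

Now define

$$G_p=r_j(\omega_0)F_p^t(\omega_1,\dots,\omega_p)-y_j(\omega_0)\sum_{l=0}^p\big(v^TF_l^t(\omega_1,\dots,\omega_l)\big)F_{p-l}^t(\omega_p,\dots,\omega_{l+1}).$$

Then $\sum_pG_p(x,\dots,x)=g_{ij}(\tilde u_i^t,v)$. The factors in each product have disjoint arguments. With $\xi=\eta B\Gamma$, it follows that

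$$|G_p|\le\frac{\sqrt2\,\xi^p}{p!}+4\sum_{l=0}^p\frac{\xi^p}{l!\,(p-l)!}\le\frac{6(2\xi)^p}{p!}.$$

Let $\hat g$ be the estimator of Lemma 1. It is unbiased, and

$$\mathbb E\|\hat g\|^2\le72\pi s\,c_\epsilon^2\sum_p\frac{(8\pi s\xi^2)^p}{(p!)^2}\le72\pi s\,c_\epsilon^2\,e^{2\sqrt{8\pi s}\,\xi}\le K^2.\qquad∎$$

To evaluate $\hat g$ for all items, the server runs (4) on the prefixes of $(\omega_1,\dots,\omega_p)$ and of its reversal. Since $\mathbb Ep=1$, this takes $O(kmd)$ expected arithmetic operations per user.

Algorithm 2 uses each bit in at most one iteration. A bit is then independent of the point at which its gradient is evaluated.

**Algorithm 2** Gradient Descent on the Stored Bits

**input:** All seeds and bits, $U^0$, $V^0$, the parameters of (1)–(2), $B$ and $\beta$.
**output:** Item profile matrix $V^*$.

1. Draw independent $T_1,\dots,T_n$ with $\Pr[T_i=t]=\gamma_t/(2\Gamma)$ for $1\le t\le k$, and $T_i=\infty$ otherwise.
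2. Set $\hat V^0=V^0$ and $\Lambda=K\sqrt{n/L}$.
3. For $t=1,\dots,k$:
   - Let $W^{t-1}$ be a point of $\mathcal K$ nearest to $\hat V^{t-1}$ in $\|\cdot\|_{2,\infty}$.
   - For each $i$ with $T_i=t$ and each $j$, compute the estimate $\hat g_{ij}^t$ of $g_{ij}(\tilde u_i^{t-1},\mathrm{clip}_2(\hat v_j^{t-1}))$ from Lemma 2.
   - Set $\hat v_j^t=b_t\hat v_j^{t-1}+\frac{2\Gamma}{n}\sum_{i:T_i=t}\mathrm{clip}_\Lambda(\hat g_{ij}^t)$.
4. Let $v_j^*$ be the projection of $\hat v_j^k$ onto $C_j=\{v:\|v\|\le1,\ \|v-b_1\cdots b_kv_j^0\|\le2\Gamma\}$.

To find $W^{t-1}$, shorten all rows by a common amount, stopping each at zero, until the matrix enters $\mathcal K$. This gives a nearest point because membership in $\mathcal K$ is monotone in the row norms.

We need the following variant of Pinelis' inequality [12], and we prove it by his method.

***Lemma 3.*** Let $z_0=0$ and $z_l=M_lz_{l-1}+X_l$ in $\mathbb R^d$ for $1\le l\le N$. Suppose that the matrices $M_l$ are predictable and have operator norm at most 1. Suppose that the $X_l$ are martingale differences with $\|X_l\|\le1/\lambda$, and that their conditional second moments are bounded by constants $S_l$ with sum at most $S$. Then

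$$\mathbb E\cosh(\lambda\|z_N\|)\le e^{\lambda^2S},\qquad\Pr[\max_l\|z_l\|\ge R]\le2e^{\lambda^2S-\lambda R}.$$

*Proof.* The function $f(z)=\cosh(\lambda\|z\|)$ has Hessian at most $\lambda^2f(z)I$, and $f(z+\tau X_l)\le e^\tau f(z)$ for $\tau\ge0$. Since $\int_0^1(1-\tau)e^\tau d\tau<1$, Taylor's formula gives

$$\mathbb E[f(z_l)\mid\text{past}]\le(1+\lambda^2S_l)f(M_lz_{l-1})\le e^{\lambda^2S_l}f(z_{l-1}).$$

So $f(z_l)\exp(-\lambda^2\sum_{l'\le l}S_{l'})$ is a nonnegative supermartingale starting at 1. Take expectations for the first claim and apply the maximal inequality for the second. ∎

***Theorem 2.*** Assume (A1)–(A3). Let $\nu=0$ if $\|V^t\|_F\le B$ for all $t$, and $\nu=1$ otherwise. The error $\|V^*-V^k\|_{2,\infty}$ of Algorithm 2 never exceeds $\min\{2,4\Gamma\}$. With probability at least $1-\beta$,

$$\|V^*-V^k\|_{2,\infty}\le1200\,\Gamma\big(K\sqrt{L/n}+s\eta\Gamma\nu\big)e^{15\theta}.$$

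*Proof.* Put $\alpha=K\sqrt{L/n}$, $h=s\eta\Gamma$ and $A=(\alpha+h\nu)e^{15\theta}$. Note that $h\Gamma=\theta^2$.

Along the non-private run $\|g_{ij}\|\le2$, so $v_j^k\in C_j$. The set $C_j$ is convex and has diameter at most $\min\{2,4\Gamma\}$. This proves the first claim and shows that the final projection cannot increase the error. It also proves the second claim unless $A<1/300$ and $\Gamma A<1/300$, which we now assume. In particular, $L\le n$. Define

$$E_t=\|\hat V^t-V^t\|_{2,\infty},\qquad D_t=\max_i\|\tilde u_i^t-u_i^t\|.$$

*Step 1: user profiles.* Since $0\in\mathcal K$, the distance from $V^t$ to $\mathcal K$ is at most $\nu$. Hence $\|W^t-V^t\|_{2,\infty}\le2E_t+\nu$. Subtract (1) from (3), omitting the superscript $t-1$:

$$\tilde u_i^t-u_i^t=\Big(a_tI-\eta\gamma_t\sum_jy_{ij}w_jw_j^T\Big)(\tilde u_i-u_i)+\eta\gamma_t\sum_j\big[e_{ij}(u_i,w_j)w_j-e_{ij}(u_i,v_j)v_j\big].$$

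By (A2), the matrix has its eigenvalues in $[0,1]$. At most $s$ brackets are nonzero, and each has norm at most $3\|w_j-v_j\|$. Therefore

$$D_t\le3h\nu+6s\eta\sum_{\tau\le t}\gamma_\tau E_{\tau-1}.\tag{5}$$

*Step 2: noise.* Fix $j$. Let

$$R_t=\{i:T_i\ge t\},\qquad\kappa_t=\Pr[T_i\ge t]\ge\tfrac12,\qquad q_t=\frac{\gamma_t}{2\Gamma\kappa_t},$$

so that $\sum_tq_t\le1$. In lexicographic order of $(t,i)$, reveal whether $T_i=t$ and, if so, the seed and the bit of user $i$. Given the past, a user $i\in R_t$ is selected with probability $q_t$, and her seed and bit have their original distribution.

For $i\in R_t$, let $c_{ti}$ be the mean of $\mathrm{clip}_\Lambda(\hat g_{ij}^t)$ over her seed and bit, with $\hat V^0,\dots,\hat V^{t-1}$ held fixed. By Lemma 2,

$$\big\|c_{ti}-g_{ij}(\tilde u_i^{t-1},\mathrm{clip}_2(\hat v_j^{t-1}))\big\|\le K^2/\Lambda=\alpha.\tag{6}$$

Set $X_{ti}=\frac{2\Gamma}n\big(\mathbf 1_{T_i=t}\,\mathrm{clip}_\Lambda(\hat g_{ij}^t)-q_tc_{ti}\big)$ for $i\in R_t$, and $X_{ti}=0$ otherwise. These are martingale differences of norm at most $4\Gamma\alpha/L$. Their conditional second moments are at most $4\Gamma^2K^2q_t/n^2$, and these bounds sum to at most $4\Gamma^2\alpha^2/L$. The matrix

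$$M_t=b_tI-\frac{\gamma_t}{n\kappa_t}\sum_{i\in R_t}y_{ij}\,u_i^{t-1}(u_i^{t-1})^T$$

is determined before iteration $t$ and has its eigenvalues in $[0,1]$. Let $z_0=0$ and $z_t=M_tz_{t-1}+\sum_iX_{ti}$. Use Lemma 3 with $\lambda=L/(4\Gamma\alpha)$, applying $M_t$ at step $(t,1)$ and the identity at the other steps. It gives

$$\Pr[\max_t\|z_t\|\ge5\Gamma\alpha]\le2e^{-L}.\tag{7}$$

Replacing all users by those in $R_t$ causes the error

$$\zeta_t=\frac1n\sum_i\Big(\frac{\mathbf 1_{T_i\ge t}}{\kappa_t}-1\Big)g_{ij}(u_i^{t-1},v_j^{t-1}).$$

This is a sum of independent centered vectors of norm at most $2/n$. Lemma 3 with $\lambda=\sqrt{nL}/2\le n/2$ gives $\mathbb E\cosh(\lambda\|\zeta_t\|)\le e^L$. By convexity, the same bound holds with $\sum_t(\gamma_t/\Gamma)\|\zeta_t\|$ in place of $\|\zeta_t\|$. Since $K\ge2$, Markov's inequality yields

$$\Pr\Big[\sum_t\gamma_t\|\zeta_t\|\ge2\Gamma\alpha\Big]\le2e^{-L}.\tag{8}$$

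With probability at least $1-4me^{-L}=1-\beta$, neither the event in (7) nor the event in (8) occurs for any $j$. We assume this from now on.

*Step 3: item profiles.* Let $\delta_t=\hat v_j^t-v_j^t$. The definitions give

$$\delta_t=b_t\delta_{t-1}+\sum_iX_{ti}+\gamma_t\zeta_t+\frac{\gamma_t}{n\kappa_t}\sum_{i\in R_t}\big(c_{ti}-g_{ij}(u_i^{t-1},v_j^{t-1})\big).$$

Suppose that $E_{t-1},D_{t-1}\le1$. At time $t-1$ we then have $\|\hat v_j\|,\|\tilde u_i\|\le2$, so $\mathrm{clip}_2$ has no effect. Moreover,

$$\|g_{ij}(\tilde u_i,\hat v_j)-g_{ij}(u_i,\hat v_j)\|\le7D_{t-1},\qquad g_{ij}(u_i,\hat v_j)-g_{ij}(u_i,v_j)=-y_{ij}u_iu_i^T\delta_{t-1}.$$

By (6), $\delta_t$ therefore differs from $M_t\delta_{t-1}+\sum_iX_{ti}+\gamma_t\zeta_t$ by at most $2\gamma_t(\alpha+7D_{t-1})$ in norm. Subtract $z_t$ and use $\|M_t\|\le1$. If $E_\tau,D_\tau\le1$ for all $\tau<t$, we obtain

$$E_t\le9\Gamma\alpha+14\sum_{\tau\le t}\gamma_\tau D_{\tau-1}.\tag{9}$$

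*Step 4: feedback.* Define $\bar E_0=42\Gamma(\alpha+h\nu)$, $\bar D_0=0$, and

$$\bar E_t=\bar E_{t-1}+14\gamma_t\bar D_{t-1},\qquad\bar D_t=\bar D_{t-1}+6s\eta\gamma_t\bar E_{t-1}.$$

At step $t$, the quantity $\bar E+\bar D/\sqrt{s\eta}$ grows by a factor of at most $1+14\gamma_t\sqrt{s\eta}$. Hence

$$\bar E_t\le42\Gamma Ae^{-\theta}<1,\qquad3h\nu+\bar D_t\le3A+252\,\theta^2e^{-\theta}A<1.$$

Induction with (5) and (9) now gives $E_t\le\bar E_t$ and $D_t\le3h\nu+\bar D_t$ for all $t$. In particular, $E_k\le42\Gamma A$. ∎

### 4.3 Accuracy Improvements via Balanced Profiles

It remains to choose $B$. For slow user updates, $B=0$ is enough. In general we want $\nu=0$, but the obvious choice $B=\sqrt m$ would put $\sqrt m$ in the exponent of $K$. We avoid this by using the fact that gradient descent keeps the two factors balanced, an idea due to Du, Hu and Lee [13].

***Lemma 4.*** Assume (A2), (A3), $\|V^0\|_F^2\le1/\eta$ and $\lambda_u\Gamma\le1$. Then $\|V^t\|_F^2\le6/\eta$ for all $t\le k$.

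*Proof.* Put $\bar U=U/\sqrt{\eta n}$, so that $\|\bar U^t\|_F^2\le1/\eta$. Put $\mu=\max\{1,s\eta,\lambda_u,\lambda_v\}$. In the variables $(\bar U,V)$, the iteration (1)–(2) is gradient descent with steps $\gamma_t$ on

$$\mathcal L=\frac1{2n}\sum_{i,j}e_{ij}(u_i,v_j)^2+\frac{\lambda_u}2\|\bar U\|_F^2+\frac{\lambda_v}2\|V\|_F^2.$$

Consider the convex set on which all profiles have norm at most 1. There, the second derivative of $e_{ij}^2/2$ in a direction $(u',v')$ is at most $4y_{ij}(\|u'\|^2+\|v'\|^2)$. The Hessian of $\mathcal L$ in $(\bar U,V)$ is thus at most $5\mu I$.

Let $\nabla_t$ be the gradient used at step $t$. By (A2), this step decreases $\mathcal L$ by at least $\frac38\gamma_t\|\nabla_t\|^2$. Initially $\mathcal L\le2s+(\lambda_u+\lambda_v)/(2\eta)\le3\mu/\eta$. Therefore

$$\sum_t\gamma_t^2\|\nabla_t\|^2\le\frac1{4\mu}\cdot\frac83\cdot\frac{3\mu}\eta=\frac2\eta.$$

The first term of $\mathcal L$ contributes equally to $\langle\bar U,\nabla_{\bar U}\mathcal L\rangle$ and $\langle V,\nabla_V\mathcal L\rangle$. So step $t$ increases $\|V\|_F^2-\|\bar U\|_F^2$ by at most $2\gamma_t\lambda_u/\eta+\gamma_t^2\|\nabla_t\|^2$. Summing gives $\|V^t\|_F^2\le\|\bar U^t\|_F^2+\|V^0\|_F^2+4/\eta\le6/\eta$. ∎

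***Theorem 3 (main result).*** Assume (A1)–(A3) and $\epsilon\le1$. There is an absolute constant $C$ such that Algorithms 1 and 2, which use one $\epsilon$-LDP bit per user, satisfy each of the following with probability at least $1-\beta$.

(i) If $\eta\le1/n$, as in [1], then with $B=0$,

$$\|V^*-V^k\|_{2,\infty}\le C\,\frac{\Gamma\sqrt{s\ln(4m/\beta)}}{\epsilon\sqrt n}.$$

(ii) For any $\eta$, if $\|V^0\|_F^2\le1/\eta$ and $\lambda_u\Gamma\le1$, then with $B=\sqrt{6/\eta}$,

$$\|V^*-V^k\|_{2,\infty}\le C\,e^{30\theta}\,\frac{\Gamma\sqrt{s\ln(4m/\beta)}}{\epsilon\sqrt n}.$$

*Proof.* (i) The error is at most 2, so we may assume $\Gamma\sigma\le1$. Since $\sqrt{s\eta}\le\sigma$, we have $\theta\le1$ and $s\eta\Gamma=\theta\sqrt{s\eta}\le\sigma$. Also $K\sqrt{L/n}\le48\sigma$. Apply Theorem 2.

(ii) Lemma 4 gives $\nu=0$. The exponent in $K$ equals $6\sqrt6\,\theta\le15\theta$, so $K\sqrt{L/n}\le48\sigma e^{15\theta}$. Apply Theorem 2. ∎

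Part (ii) includes $\eta=1/s$, where a user profile can move by a constant in one step.

**Remark (random projection).** Corollary 2 of [1] asserts an error of $O(kqd\sqrt{\log(qd/\beta)}/(\epsilon\sqrt n))$ when gradients are compressed by one Gaussian matrix $\Phi\in\mathbb R^{q\times m}$. This cannot hold as stated. Fix $q<m$, and take $k=d=1$ and $V^0=0$. Give all users the same nonzero initial profile and the same nonzero rating, of item 1 only. Then $V^1$ is a nonzero multiple of the first coordinate vector and does not depend on $n$. Their output lies in the row space of $\Phi$, which almost surely has positive distance from $V^1$. So the error does not tend to zero as $n$ grows. Their proof applies the Johnson–Lindenstrauss lemma to a vector that depends on $\Phi$.

## 5 Lower Bounds

### 5.1 Setup

The results of this section apply to every protocol in Definition 1. Given the public coins, the probability of a transcript $Z$ factors as $\prod_iq_i(Z\mid x_i)$, where $x_i$ now denotes the record of user $i$. This standard property of communication protocols is used for LDP in [15], [16].

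***Lemma 5.*** Let $\mathbb P$ and $\mathbb P'$ be the laws of the transcript of an $\epsilon$-LDP protocol when the records are independent with finitely supported laws $P_i$ and $P_i'$, respectively. For a possible transcript $Z$, put

$$\phi_i(x)=\frac{q_i(Z\mid x)}{\mathbb E_{P_i}q_i(Z\mid\cdot)},\qquad\mu_i(Z)=\mathbb E_{P_i'}\phi_i-1.$$

Then $|\phi_i-1|\le2\epsilon$ and $\mathrm{KL}(\mathbb P\|\mathbb P')\le\sum_i\mathbb E_{\mathbb P}\,\mu_i^2$.

*Proof.* Privacy gives $e^{-\epsilon}\le\phi_i\le e^\epsilon$, which implies the first claim. The likelihood ratio $d\mathbb P'/d\mathbb P$ is $\prod_i(1+\mu_i)$. Each factor $1+\mu_i$ is the likelihood ratio for changing only the law of user $i$, so $\mathbb E_{\mathbb P}\mu_i=0$. Now use $-\ln(1+\mu)\le-\mu+\mu^2$, which holds for $\mu\ge e^{-1}-1$. ∎

In both constructions below, all profiles lie on the first coordinate axis, and we treat them as scalars.

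### 5.2 Optimality of the Rate

***Theorem 4.*** Assume (A2), $\beta\le1/100$, $\max\{\lambda_u,\lambda_v\}\Gamma\le1$ and $\sigma\max\{1,\Gamma,\theta^2\}\le10^{-5}$. Let $V^0=0$ and $u_i^0=1/2$ for all $i$. For every $\epsilon$-LDP protocol there is a bounded dataset on which

$$\Pr\big[\|V^*-V^k\|_{\max}>\Gamma\sigma/4000\big]>\beta.$$

*Proof.* Suppose that some protocol violates the claim.

*Step 1: the records.* Put

$$\delta=\frac\sigma{30},\qquad f=\frac{10^{-6}}{\max\{1,\Gamma,\theta^2\}},\qquad\rho=\frac\delta f\le\frac13.$$

Let $J=\min\{\lfloor m/s\rfloor,\lfloor1/(2\rho)\rfloor\}$ and $\ell=\lfloor\lfloor m/s\rfloor/J\rfloor$. Form $s$ disjoint blocks, each consisting of $J$ groups of $\ell$ items. Then $sJ\ell\ge m/4$.

A *symbol* is one of these items together with a rating $\pm1$. A *marking* selects one symbol in each group. We identify it with the vector $\tau\in\{0,\pm1\}^m$ of selected ratings. Under $\tau$, each user independently is *active* with probability $f$ and otherwise rates nothing. An active user draws one symbol from each block, independently, with probabilities

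$$Q(z)=\frac{1-J\rho}{2J\ell}+\rho\,\mathbf 1_{z\text{ is marked}}.$$

Thus $\mathbb Er_{ij}=\delta\tau_j$ and $\mathbb Er_{ij}^2\le f$.

Let $\bar r_j=n^{-1}\sum_ir_{ij}$. Call a dataset *typical* if at most $2fn$ users are active and $|\bar r_j-\delta\tau_j|\le\delta/10$ for all $j$. We have $nf\ge n\delta^2/f\ge1000L$. By the Chernoff and Bernstein inequalities, the dataset is atypical with probability at most

$$e^{-nf/3}+2m\,e^{-n\delta^2/(300f)}\le\beta.$$

*Step 2: the output reveals the marking.* Consider a typical dataset and let $\bar u^t=a_1\cdots a_t/2$. We claim that

$$|v_j^t|\le\Gamma\delta,\qquad|u_i^t-\bar u^t|\le2\theta^2\delta.$$

These bounds imply that the dataset is bounded. Assume that they hold before time $t$. Then (1) gives the second bound at time $t$. Also, at each earlier time,

$$\Big|\frac1n\sum_ig_{ij}(u_i,v_j)-\bar r_j\bar u\Big|\le2f(2\theta^2+\Gamma)\delta\le6\cdot10^{-6}\delta.\tag{10}$$

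Since $|\bar r_j\bar u|\le0.55\,\delta$, (2) gives the first bound at time $t$.

Let $\Gamma'=\sum_t\gamma_t\bar u^{t-1}b_{t+1}\cdots b_k$. The inequality $1-x\ge4^{-x}$ on $[0,1/2]$ shows that $\Gamma'\ge\Gamma/32$. By (10) and typicality, $|v_j^k-\Gamma'\delta\tau_j|\le\Gamma'\delta/5$. Moreover, $\Gamma\sigma/4000\le\Gamma'\delta/4$. So rounding the first column of $V^*/(\Gamma'\delta)$ gives an estimate $\hat\tau$ with $\mathbb P_\tau[\hat\tau\ne\tau]\le2\beta$ for every marking.

*Step 3: neighboring markings are hard to distinguish.* Two markings are *neighbors* if they differ in exactly one group. Each marking has $N=sJ(2\ell-1)\ge m/4$ neighbors.

Fix $\tau$, a transcript and a user $i$. Take $P_i$ in Lemma 5 to be the law of a record under $\tau$, and put

$$\psi(z)=\mathbb E[\phi_i\mid\text{active and draws }z]-\mathbb E[\phi_i\mid\text{active}].$$

For an active user the blocks are independent, so the values of $\psi$ at her $s$ symbols are mutually orthogonal projections of $\phi_i$. Summing over the symbols of all blocks, we get

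$$\sum_zQ(z)\psi(z)^2\le\operatorname{Var}(\phi_i\mid\text{active})\le4\epsilon^2.$$

If a neighbor $\tau'$ moves a mark from $z$ to $z'$, then $\mu_i=\delta(\psi(z')-\psi(z))$.

Every symbol has $Q\ge1/(4J\ell)$. Every marked symbol has $Q\ge1/(4J)$, because either $\ell=1$ or $J\ge1/(4\rho)$. For a uniformly random neighbor, $z$ is uniform on the $sJ$ marked symbols and $z'$ is uniform on the $N$ unmarked ones. Both laws are therefore at most $4Q/s$ pointwise. Hence the average of $\mu_i^2$ over neighbors is at most $64\delta^2\epsilon^2/s$. Lemma 5 gives

$$\frac1N\sum_{\tau'}\mathrm{KL}(\mathbb P_\tau\|\mathbb P_{\tau'})\le\frac{64L}{900}\le\frac L{14}.$$

*Step 4: counting errors.* Since $\mathbb P_\tau[\hat\tau=\tau]\ge1/2$, data processing gives

$$\mathrm{KL}(\mathbb P_\tau\|\mathbb P_{\tau'})\ge\tfrac12\ln\big(1/\mathbb P_{\tau'}[\hat\tau=\tau]\big)-\ln2.$$

By Jensen's inequality, $\sum_{\tau'}\mathbb P_{\tau'}[\hat\tau=\tau]\ge\frac N4e^{-L/7}$, where the sum is over the neighbors of $\tau$. Average this over $\tau$. For each $\tau'$, the events being counted are disjoint errors, so $2\beta\ge\frac m{16}e^{-L/7}$. This means that $e^{6L/7}\le128$, which is false because $e^L=4m/\beta\ge400$. ∎

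For $\eta\le1/n$ we have $\theta\le\Gamma\sigma$, so the condition on $n$ reduces to $\sigma\max\{1,\Gamma\}\le10^{-5}$. Under the hypotheses of Theorem 4, Theorem 3(i) is therefore optimal up to a constant, in the worst case over datasets and initial profiles. So is Theorem 3(ii) when $\theta=O(1)$.

### 5.3 Effect of Feedback

***Theorem 5.*** Assume (A2), $\lambda_u=\lambda_v=0$ and $\epsilon\sqrt n\ge10^4\max\{1,\Gamma\}e^{2\theta}$. Let $V^0=0$. Let $u_i^0=0$ for $i\le\lceil n/2\rceil$ and $u_i^0=1/2$ otherwise. For every $\epsilon$-LDP protocol there is a bounded dataset on which, with probability at least $1/3$,

$$\|V^*-V^k\|_{\max}\ge\Delta:=\frac{\Gamma e^{\theta/10}}{320\,\epsilon\sqrt n}.$$

*Proof.* The first $\lceil n/2\rceil$ users give rating 1 to items $1,\dots,s$. Under $\mathbb P$, the other users rate nothing, so no profile moves and $V^k=0$. Under $\mathbb P'$, each of the other users independently *joins*, giving the same ratings, with probability $\rho=1/(4\epsilon\sqrt n)$.

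Lemma 5 gives $\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac n2(2\epsilon\rho)^2=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Let $fn$ be the number of users who join. Since $n\rho\ge2500$, Chebyshev's inequality gives $\rho/4\le f\le\rho$ with probability at least $0.97$. Fix such an $f$.

Let $v$, $u$ and $w$ be the common profiles of the first $s$ items, of the first $\lceil n/2\rceil$ users, and of the users who join. They start at $0$, $0$ and $1/2$. Their increments at step $t$ are, respectively,

$$\gamma_t\Big[\tfrac{\lceil n/2\rceil}n(1-uv)u+f(1-wv)w\Big],\qquad\gamma_ts\eta(1-uv)v,\qquad\gamma_ts\eta(1-wv)v.$$

Put $z=u+f$. While the profiles lie in $[0,1]$, they are nondecreasing, $v$ grows by at most $\gamma_tz$, and $z+\sqrt{s\eta}\,v$ grows by a factor of at most $1+\gamma_t\sqrt{s\eta}$. By induction,

$$z\le fe^\theta\le1,\qquad v\le\Gamma fe^\theta\le\tfrac12,\qquad w\le\tfrac12+\theta^2fe^\theta\le1.$$

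So the dataset is bounded. These bounds also show that $v$ grows by at least $\gamma_tz/4$ and that $z$ grows by at least $\gamma_ts\eta v/4$. Put $x_t=\gamma_t\sqrt{s\eta}/4\le1/16$. Comparison with the corresponding linear recursion gives

$$v^k\ge\frac f{2\sqrt{s\eta}}\Big(\prod_t(1+x_t)-\prod_t(1-x_t)\Big)\ge\frac{f\Gamma}{2\theta}\big(e^{\theta/5}-1\big)\ge\frac{f\Gamma}{10}e^{\theta/10}\ge2\Delta.$$

Suppose that the claim fails. Then the event $(V^*)_{1,1}<\Delta$ has probability above $2/3$ under $\mathbb P$ and below $1/3+0.03$ under $\mathbb P'$. The difference exceeds $1/4$, a contradiction. ∎

## 6 Related Work

The closest work is that of Shin et al. [1], which builds on the randomizer of Nguyen et al. [2]. We take from it the privacy requirement and the comparison with the non-private run. Later LDP recommenders add a proxy network [18] or model the noise in perturbed ratings [19]. We are not aware of an earlier LDP bound for this comparison that includes feedback, or of an earlier one-round protocol for it.

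A single gradient is a mean of vectors. Duchi et al. [4] determine minimax rates for private means over norm balls. For $s$-sparse vectors in $[-1,1]^m$, Zhou et al. [3] obtain entrywise error $O(\sqrt{s\log(n/\beta)\log(m/\beta)}/(\epsilon\sqrt n))$ and a non-interactive lower bound of $\Omega(\sqrt{s\log(m/s)}/(\epsilon\sqrt n))$. Bassily and Smith [14] use public coins to shorten reports to one bit. Our bound has no factor $d$ because we randomize the record and let the server supply the $d$-dimensional vectors. Public features are exploited in a similar spirit in [20].

Non-interactive private optimization is studied by Smith et al. [11]. Zheng et al. [8] and Wang et al. [9] introduced gradient methods that run on stored reports, using polynomial approximations of generalized linear losses and several noisy copies of each record. Dufraiche et al. [10] obtain unbiased gradients from one $(\epsilon,\delta)$-private release and prove convergence for strongly convex risks. We share this overall plan. In our setting, the report is one purely private bit, the objective is nonconvex, and each gradient depends on a private profile that evolves during training.

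Joseph et al. [15] and Duchi and Rogers [16] prove lower bounds under full interaction. The orthogonality argument in Theorem 4 follows the approach to Assouad-type bounds in [4], [17].

Private matrix completion with a trusted server is treated in [21], [22], [23]. These works bound the error in recovering a rating matrix under joint differential privacy, so their guarantees are not comparable with ours.

## 7 Conclusion

Under (A1)–(A3) and for $\epsilon\le1$, one private bit per user lets a server reproduce the item profiles of the iteration in [1] with error $O(\Gamma\sigma)$, for any number of latent factors. With enough users and weak regularization, neither interaction nor longer messages improve this rate. For faster user updates, our upper and lower bounds are both exponential in $\theta$. They have different constants in the exponent, and the exponential lower bound lacks the factor $\sqrt{sL}$. Closing this gap and finding the optimal rate for $\epsilon>1$ remain open. We have not optimized the constants or evaluated the method experimentally.
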